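# A Coding Threshold for Learning Cluster-Preserving Representations with InfoNCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive learning is told only which images are augmentations of one another, yet it is expected to recover whole clusters. Parulekar et al. (2023) explained this for the InfoNCE loss on the hypercube $\{-1,1\}^d$ by assuming that the function class cannot split a cluster without splitting a $\delta$-proportional number of positive pairs. Their guarantees either require an exactly uniform solution in the class or apply only to nearly uniform minimizers. We remove uniformity and determine when this explanation is valid.

The answer is given by error-correcting codes. Let $\beta\gtrsim\log d$ be the inverse temperature and $\ell$ the number of negative samples. For a fixed number of clusters that the class can separate, the worst-case downstream error of InfoNCE minimizers drops from $1/2-o(1)$ to $o(1)$ when $\beta\ell$ passes the size of the largest constant-weight code whose distance exceeds $\delta$ times its weight. The threshold is sharp in the exponent, and sharp up to polynomial factors when $\beta\ge d^2$. We also prove cluster preservation for every minimizer in the agnostic setting. On the sphere, the threshold for contracting clusters is the size of an optimal spherical code.

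## 1 Introduction

Contrastive methods such as SimCLR (Chen et al., 2020) train an encoder to pick out an augmentation of an image from a batch of unrelated images. The resulting representations often reflect semantic clusters much larger than any augmentation set. The loss alone cannot explain this when augmentation sets are disjoint, because an unrestricted encoder can then place those sets arbitrarily (Saunshi et al., 2022).

Parulekar, Collins, Shanmugam, Mokhtari and Shakkottai (2023) gave an explanation based on the function class. In their model a representation consists of $d$ binary classifiers, and a classifier that cuts a cluster must also cut positive pairs. They show that InfoNCE minimizers preserve clusters if the class contains a cluster-preserving representation that is exactly uniform on the $2^d$ vertices. Without such a representation, they show that *nearly uniform* minimizers preserve clusters, provided that $\beta$ and $\ell$ both exceed $2^d$.

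That work leaves open whether a non-uniform minimizer can break clusters. It also does not say whether the exponential parameters are necessary, whether a downstream guarantee holds without exact uniformity, or what happens on the sphere. We answer these questions.

**Main Contributions.** Let $\delta$ be the regularity constant of Parulekar et al. Let $N_\delta(d)$ denote, up to a factor $d+1$, the size of the largest constant-weight binary code of length $d$ whose distance exceeds $\delta$ times its weight. It grows exponentially for every $\delta<2$.

**(Agnostic Setting)** We bound the fraction of each cluster that *any* minimizer misplaces (Theorem 4.2). The bound holds for all $\delta,\beta,\ell$ and all cluster masses, with no uniformity condition. We also show that increasing the weight of the alignment term by any fixed factor removes the need for exponential parameters.

**(Separable Setting)** Suppose the class can send different clusters to different vertices. If $\beta\ell\gg N_\delta(d)$, every minimizer solves every cluster-level task. If $\beta\ell\ll N_\delta(d)$, there is an instance satisfying the same assumptions in which every minimizer is at chance level for every head (Theorem 5.3). At the value $\delta=0.4$ used by Parulekar et al., widths $d\le1.6\log_2(\beta\ell)$ succeed and widths $d\ge2.8\log_2(\beta\ell)$ can fail.

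**(Spherical Setting)** For unit-norm representations with regularity constant $\lambda$, the threshold for contracting clusters is the size of the largest spherical code with angle $\arccos(1-\lambda)$ (Theorem 6.1). At $\lambda=1/2$ this is the kissing number. Regularity and separability give no downstream guarantee on the sphere, however large $\beta\ell$ is, so discrete outputs play a real role.

### 1.1 Related Work

Arora et al. (2019) analyzed positive pairs that are conditionally independent given the cluster. In that model Awasthi et al. (2022) proved that optimal representations collapse each class. We borrow their device of replacing a class by a random representative. Nguyen et al. (2026) study optimal representations for imbalanced classes, and HaoChen et al. (2021) replace independence by expansion of the augmentation graph.

HaoChen and Ma (2022) measure expansion relative to a function class, as we do, but they use the spectral loss. Zaliaduonis et al. (2026) also study inductive bias. The counterexamples of Saunshi et al. (2022) and Parulekar et al. (2023, Theorem 4.7) give bad minimizers in an unrestricted class. In ours the class is regular and all minimizers are bad. It can be viewed as a form of the feature suppression observed by Chen et al. (2021).

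Wang and Isola (2020) and Koromilas et al. (2024) relate contrastive losses to energy minimization on the sphere. Bangachev et al. (2025) use spherical codes to study zero-loss configurations of the sigmoid loss. We know of no earlier result in which optimal code sizes determine whether clusters are recovered. Our combinatorial tools are classical: the Caro–Wei inequality (Caro, 1979; Wei, 1981), shortening of constant-weight codes (Johnson, 1962), and its spherical analogue (Sidelnikov, 1974).

## 2 Problem Formulation

We use the model of Parulekar et al. (2023).

**Images and clusters.** There are finitely many natural images, each with a finite set of augmentations. These sets are disjoint and have equal size. The set $D$ of all images is partitioned into clusters $\Gamma_1,\dots,\Gamma_K$, and every augmentation lies in the cluster of its natural image. Throughout, $x$ is a uniformly random natural image, $x^+$ is a uniformly random augmentation of $x$, and $p_c=\mathbb P[x\in\Gamma_c]$. We write $\mathbb P_c,\mathbb E_c$ for conditioning on $x\in\Gamma_c$.

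**Representations.** Until Section 6, the class of representations is $\mathcal G=\mathcal F^d$, where $\mathcal F$ is a class of functions $D\to\{-1,1\}$. The misplaced fraction of a cluster is
$$\varepsilon_c(g)=\min_{v}\ \mathbb P_c\big[g(x)\ne v\ \text{ or }\ g(x^+)\ne v\big].$$
Thus $g$ is *cluster-preserving*, meaning constant on each cluster, exactly when every $\varepsilon_c(g)$ is zero.

**Downstream error.** A task is a function $h:D\to\{-1,1\}$ that is constant on each cluster. With $z$ uniform on $D$ and $\omega$ ranging over all heads, set
$$\mathrm{Err}(g)=\max_h\min_\omega\ \mathbb P[\omega(g(z))\ne h(z)].$$
Our upper bounds are attained by a two-layer ReLU head with $K$ neurons.

### 2.1 InfoNCE loss

The negative samples $x_1^-,\dots,x_\ell^-$ are independent natural images. The InfoNCE loss (van den Oord et al., 2018) is
$$\mathcal L(g)=\mathbb E\log\Big(1+\sum_{i=1}^\ell e^{\beta g(x)^\top(g(x_i^-)-g(x^+))}\Big).$$

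We treat both output spaces with a dissimilarity $\rho\in[0,R]$ and a scale $b$. On the hypercube, $\rho$ is Hamming distance, $b=2\beta$ and $R=d$. On the unit sphere, $\rho(y,y')=1-y^\top y'$, $b=\beta$ and $R=2$.

Put $y=g(x)$ and $t=\rho(y,g(x^+))$. Let $n$ be the number of negatives in the cluster of $x$. Let $S$ be the sum of $e^{-b\rho(y,g(x_i^-))}$ over these negatives, and let $S'$ be the same sum over the others. Then
$$\mathcal L(g)=\mathbb E\log\big(1+e^{bt}(S+S')\big).$$

## 3 Function Classes and Codes

### 3.1 Assumptions on the class

**Assumption 3.1 ($\delta$-Regularity).** For every $f\in\mathcal F$ and every cluster,
$$\mathbb P_c[f(x)\ne f(x^+)]\ \ge\ \delta\,\min\{\mathbb P_c[f(x)=1],\ \mathbb P_c[f(x)=-1]\}.$$

This is Definition 5.2 of Parulekar et al., who require $\delta\ge0.4$.

**Assumption 3.2 (Collapsibility).** For every $g\in\mathcal G$ and every natural image $X\in\Gamma_c$, the class $\mathcal G$ contains the map $g_X$ that equals $g(X)$ on $\Gamma_c$ and $g$ elsewhere.

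This follows from their Assumption 5.1, under which a classifier that splits a cluster may be replaced there by either constant.

**Assumption 3.3 (Separability).** Some $g^*\in\mathcal G$ is cluster-preserving and takes different values on different clusters.

Each positive result uses regularity and only one of the other two assumptions. The lower bound in Theorem 5.2 satisfies all three.

### 3.2 The code size

**Definition 3.4.** $N_\delta(d)$ is the largest size of a subset of $\{0,1\}^d$ in which any two words of the same weight $w$ have distance greater than $\delta w$.

Let $H_2$ be the binary entropy and put $\kappa=1-\delta/2$, where $0<\delta<2$. Standard counting (Appendix B.3) gives, for every fixed $0<u<\kappa$,
$$H_2(u)-uH_2(\kappa)-(1-u)H_2\Big(\frac{\delta u}{2(1-u)}\Big)-o(1)\ \le\ \frac{\log_2N_\delta(d)}d\ \le\ \log_2\big(1+2^{-H_2(\kappa)/\kappa}\big)+o(1).\tag{1}$$
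The lower bound is positive and the upper bound is below $1$. Taking $u=0.3$ gives $2^{0.36d}\le N_{0.4}(d)\le2^{0.62d}$ for large $d$.

## 4 Results for the Agnostic Setting

Changing a representation on one cluster affects the loss of every other cluster. Our first lemma shows that this interaction can be discarded. Define
$$\Phi_c(g)=\mathbb E_c\log\frac{1+e^{bt}S}{1+n}.$$
This is the loss of cluster $c$ against its own negatives, minus the corresponding loss of a constant map.

**Lemma 4.1.** *Under Assumption 3.2, on either output space, every minimizer $g$ of $\mathcal L$ satisfies $\Phi_c(g)\le0$ for all $c$.*

*Proof sketch.* Collapse $\Gamma_c$ to the value of $g$ at a random member of it. For anchors in other clusters, the sum inside the logarithm keeps its mean and becomes more variable. By concavity their expected loss does not increase. For anchors in $\Gamma_c$, negatives from other clusters only make the collapse more favorable. See Appendix A.1. ∎

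Fix $0<\theta<\delta\le2$, put $\sigma=\delta-\theta$, and define
$$\zeta(p)=\frac d\beta\,\max\Big\{8e^{-\sigma\beta/4},\ \ \frac{10}{\sigma}\,N_\theta(d)\,\frac{\log(1+\ell p)}{\ell p}\Big\}.\tag{2}$$

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2, for all $\beta>0$ and $\ell\ge1$, every minimizer $g$ of $\mathcal L$ satisfies $\varepsilon_c(g)\le3\zeta(p_c)/\sigma$ for every cluster $c$.*

*Proof sketch.* Measure weights from the coordinatewise majority vertex of the cluster. Regularity says that the average distance from an anchor to its positive is at least $\delta$ times the average weight. So the loss pays in proportion to $\beta$ if negatives often land within distance $\theta w$ of an anchor of weight $w$.

Let $q(y)$ be the fraction of the cluster within that distance of $y$. The Caro–Wei inequality gives $\mathbb E_c[1/q(y)]\le N_\theta(d)$ for every distribution on the cube. No representation can therefore avoid close negatives better than an optimal code does. Comparing this cost with the entropy gained by splitting the cluster proves the theorem. See Appendix A.2. ∎

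The dataset is finite, so preservation is exact once the bound falls below the mass of one positive pair. Theorem 4.2 also implies Theorem 5.4 of Parulekar et al. with its near-uniformity hypothesis deleted (Appendix A.2).

### 4.1 Reweighting the alignment term

Multiplying the alignment term by $\gamma\ge1$ gives, up to an additive constant, the loss $\mathcal L_\gamma=\mathcal L+2(\gamma-1)\beta\,\mathbb E t$. Parulekar et al. obtain cluster preservation for $\gamma\ge2^{d+1}+1/\delta$ and large $\beta,\ell$. Much less is enough.

**Proposition 4.3.** *Under Assumptions 3.1 and 3.2, let $g$ minimize $\mathcal L_\gamma$, with any $\beta>0$ and $\ell\ge1$.*

1. *If $\gamma\ge\max\{1,2/\delta\}$, then $g$ is cluster-preserving.*
2. *If $\gamma>1$ and $s=(\gamma-1)\beta\delta$, then $\varepsilon_c(g)\le(1+\delta)\,d\,e^{-s}/s$ for all $c$.*

In particular, the unweighted loss always preserves clusters when $\delta\ge2$. This is also the point at which the codes of Definition 3.4 become trivial, with one word of each weight.

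## 5 Results for the Separable Setting

### 5.1 Downstream Guarantees

The next result needs no closure property of $\mathcal F$, and it covers approximate minimizers.

**Theorem 5.1.** *Suppose Assumptions 3.1 and 3.3 hold, $\beta\ge1$, and $p_c\ge p$ for all $c$. If $\mathcal L(g)\le\min_{\mathcal G}\mathcal L+\xi$, then $\mathrm{Err}(g)$ and every $\varepsilon_c(g)$ are at most*
$$\frac{48}{\sigma p^2}\Big(\xi+\frac{e^{-2\beta}}p+2\sqrt{\frac{d\,\zeta(p)}\sigma}\Big).$$

Conversely, every good code gives an instance on which InfoNCE fails.

**Theorem 5.2.** *Let $0<\delta<2$, let $d$ be large in terms of $\delta$, let $K$ be even, and let $\beta,s\ge1$. Suppose $\{0,1\}^d$ contains $M+K$ words of weight $w$ with pairwise distances at least $\delta w+s+6$, and that*
$$\frac{3\beta d\ell}M+\ell e^{-2\beta s}+K(d+1)e^{-2\beta}<\frac1{K^2d^2(d+1)^2}.\tag{3}$$
*Then there is an instance with $K$ equal clusters, satisfying Assumptions 3.1–3.3, in which every minimizer $g$ has $\mathrm{Err}(g)\ge\frac12-\frac1{2d}$.*

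*Proof sketch.* Give each natural image a codeword that is unrelated to its cluster, and let the classifiers read its bits. Augmentations flip enough bits to make the class regular, but fewer than the minimum distance. The positive is then closer than every negative unless two codewords coincide, which costs about $\beta d\ell/M$.

The optimizer might still spend a coordinate on the cluster label. To prevent this, we add a small set of marker images that makes every code bit indispensable in every cluster. See Appendix B.2. ∎

### 5.2 The threshold

The two bounds meet, which gives our main result.

**Theorem 5.3.** *Fix $\delta\in(0,2)$ and $\eta\in(0,1)$. There is a constant $C$ such that the following holds whenever $d\ge C$, $\ 2^{-\eta d/20}\le p\le\frac12$, $\ \beta\ge C\log(d/p)$ and $\ell\ge1$.*

**(a)** *If $\beta\ell\ge2^{\eta d}N_\delta(d)$, then in every $\delta$-regular, separable instance with cluster masses at least $p$, every minimizer $g$ has $\mathrm{Err}(g)\le1/d$ and $\max_c\varepsilon_c(g)\le1/d$.*

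**(b)** *If $\beta\ell\le2^{-\eta d}N_\delta(d)$, then for every even $K\le1/p$ there is a $\delta$-regular, separable, collapsible instance with $K$ equal clusters in which every minimizer $g$ has $\mathrm{Err}(g)\ge\frac12-\frac1{2d}$.*

*If also $\beta\ge d^2$ and $p\ge1/d$, the factors $2^{\pm\eta d}$ can be replaced by $d^{\pm C}$.*

Temperature and batch size therefore enter the threshold only through their product. A single negative sample suffices if $\beta$ is large enough, and logarithmic $\beta$ suffices if $\ell$ is large enough. They cannot both be polynomial in $d$. This is consistent with the realizable theorem of Parulekar et al., which requires at least $2^d$ clusters.

The exponential barrier also appears for ordinary noise augmentations with an expanding augmentation graph (Example B.2).

## 6 Results for the Spherical Setting

Now let $\mathcal G$ be any class of maps into the unit sphere of $\mathbb R^d$. The within-cluster variance is $V_c(g)=\mathbb E_c\|y-\mathbb E_cy\|^2$. It equals $\mathbb E_c\,\rho(y,y')$ for an independent copy $y'$ from the same cluster.

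In the spirit of HaoChen and Ma (2022), call $\mathcal G$ *$\lambda$-regular* if $\mathbb E_ct\ge\lambda V_c(g)$ for all $g$ and $c$. Let $A_\lambda(d)$ be the largest number of unit vectors in $\mathbb R^d$ with pairwise inner products at most $1-\lambda$.

**Theorem 6.1.** *Fix $\lambda,\eta\in(0,1)$. There is a constant $C$ such that the following holds whenever $d\ge C$, $\ 2^{-\eta d/20}\le p\le\frac12$, $\ \beta\ge d^2$ and $\ell\ge1$.*

**(a)** *If $\beta\ell\ge2^{\eta d}A_\lambda(d)$, then every minimizer over a $\lambda$-regular, collapsible class has $V_c(g)\le C(\log d)/d$ on each cluster of mass at least $p$.*

**(b)** *If $\beta\ell\le2^{-\eta d}A_\lambda(d)$, then for every even $K\le1/p$ there is a $\lambda$-regular, collapsible, separable instance with $K$ equal clusters whose unique minimizer has $V_c(g)\ge\lambda/2$ for all $c$ and $\mathrm{Err}(g)=1/2$.*

Inequality (8) in Appendix C gives an explicit bound for all parameters.

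Contraction does not imply separation on the sphere. A splitting pattern can be shrunk into a cap of radius about $\sqrt{d/\beta}$, which is impossible on the hypercube. As a result, Theorem 5.1 has no spherical counterpart.

**Proposition 6.2.** *Fix $\lambda\in(0,1)$ and let $d$ be large. For every $\beta\ge d$ and $\ell\ge1$, there is a $\lambda$-regular, separable spherical instance with two equal clusters whose unique minimizer has $\mathrm{Err}(g)=1/2$.*

## 7 Conclusion

Regularity of the function class guarantees that InfoNCE recovers clusters when $\beta\ell$ exceeds the size of the best code that could absorb the augmentation noise, and it gives no such guarantee below that size. Uniformity is not needed. Finding the numerical exponent of the threshold is equivalent to finding the growth rate of $N_\delta(d)$, for which we know of no matching bounds.

Our statements concern the population loss in the worst case and do not address optimization. We also leave open the exact exponent when $x$ and $x^+$ are required to be exchangeable. Our upper bounds apply to that case, and Example B.2 shows that the requirement for cluster preservation remains exponential when $\delta<1$.

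## Appendix A. Agnostic Case

We use two elementary facts. The first is
$$\mathbb E\,\frac1{1+\mathrm{Bin}(k,q)}=\frac{1-(1-q)^{k+1}}{(k+1)q}\le\frac1{(k+1)q}.\tag{4}$$
For the second, $e^{-bt}+S\le1+n$ gives
$$\frac{1+e^{bt}(S+S')}{1+e^{bt}S}=1+\frac{S'}{e^{-bt}+S}\ge\frac{1+n+S'}{1+n},$$
and therefore
$$\log\big(1+e^{bt}(S+S')\big)\ \ge\ \log\frac{1+e^{bt}S}{1+n}+\log(1+n+S').\tag{5}$$

### A.1 Proof of Lemma 4.1

Let $X$ be an independent, uniformly random natural image of $\Gamma_c$. We show that every $g$ satisfies
$$\mathcal L(g)-\mathbb E_X\mathcal L(g_X)\ \ge\ p_c\,\Phi_c(g).\tag{6}$$

**Case 1: $x\notin\Gamma_c$.** Condition on $x$, on $x^+$, on which negatives lie in $\Gamma_c$, and on the values of all other negatives. Suppose $k$ negatives lie in $\Gamma_c$. If $k=0$, the two losses agree.

Otherwise the loss of $g$ is $\varphi(U_1+\dots+U_k)$. Here $\varphi$ is concave and the $U_i$ are independent copies of $e^{-b\rho(y,g(X))}$. The expected loss of $g_X$ is $\mathbb E\varphi(kU_1)$. Since $\varphi(\sum_iU_i)\ge\frac1k\sum_i\varphi(kU_i)$, these anchors contribute a nonnegative amount to the left side of (6).

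**Case 2: $x\in\Gamma_c$.** The loss of $g_X$ is $\log(1+n+S')$, with $S'$ evaluated at $g(X)$ in place of $y$. Given $x\in\Gamma_c$, the images $X$ and $x$ have the same law and are independent of the negatives. The expected loss of $g_X$ is therefore $\mathbb E_c\log(1+n+S')$. By (5), the expected loss of $g$ exceeds this by at least $\Phi_c(g)$.

This proves (6). For a minimizer, its left side is at most zero. ∎

### A.2 Proof of Theorem 4.2

Fix a cluster $c$. Let $\mu$ be the law of $y$ under $\mathbb P_c$, and put $\nu=\ell p_c$ and $\Lambda=\log(1+\nu)$. Write $\Phi_c=\mathrm{Cost}-\mathrm{Gain}$, where
$$\mathrm{Cost}=\mathbb E_c\log\frac{1+e^{bt}S}{1+S}\ge0,\qquad\mathrm{Gain}=\mathbb E_c\log\frac{1+n}{1+S}\le\Lambda.$$
The last inequality is Jensen's. The next lemma holds on both output spaces.

**Lemma A.1.** *Let $r\ge0$ be a function on the support of $\mu$. Suppose a graph on this support has no independent set larger than $N$, and that $\rho(y,y')\le r(y)$ whenever $y'$ is adjacent to $y$. Put $\Delta=\mathbb E_c(t-r(y))_+$ and $a=RN/\nu$. Then*
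$$\mathrm{Cost}\ge\frac b4\min\{\Delta,\ \Delta^2/a\}.$$

*Proof.* Let $q(y)$ be the $\mu$-mass of the closed neighborhood of $y$. Give each vertex an independent exponential clock of rate $\mu(y)$. The vertices that ring first in their closed neighborhoods form an independent set. Its expected size is $\sum_y\mu(y)/q(y)$, so $\mathbb E_c[1/q(y)]\le N$.

The function $S\mapsto\log\frac{1+e^{bt}S}{1+S}$ is nonnegative and nondecreasing. Suppose some negative from $\Gamma_c$ is mapped into the closed neighborhood of $y$. Then $S\ge e^{-br(y)}$. If also $t\ge r(y)$, the function is at least
$$\log\frac{1+e^{b(t-r(y))}}2\ge\frac b2\,(t-r(y)).$$
Given $(x,x^+)$, such a negative exists with probability
$$1-(1-p_cq(y))^\ell\ \ge\ \pi(y):=\frac{\nu q(y)}{1+\nu q(y)}.$$
With $Y=(t-r(y))_+\le R$, we obtain $\mathrm{Cost}\ge\frac b2\,\mathbb E_c[Y\pi]$.

Moreover, $\mathbb E_c[Y/\pi]\le\Delta+R\,\mathbb E_c[1/q]/\nu\le\Delta+a$. Cauchy–Schwarz now gives $\mathbb E_c[Y\pi]\ge\Delta^2/(\Delta+a)\ge\frac12\min\{\Delta,\Delta^2/a\}$. ∎

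On the hypercube, let $m$ be a coordinatewise majority vertex of $\mu$. Define
$$w(y)=\rho(y,m),\qquad W=\mathbb E_cw(y),\qquad T=\mathbb E_ct,\qquad\Delta=\mathbb E_c(t-\theta w(y))_+.$$
Summing Assumption 3.1 over the coordinates gives $T\ge\delta W$. Since $\Delta\ge T-\theta W$, we have $W\le\Delta/\sigma$ and $T\le\delta\Delta/\sigma$. Hence
$$\varepsilon_c(g)\le\mathbb P_c[g(x)\ne m\text{ or }g(x^+)\ne m]\le W+T\le3\Delta/\sigma.\tag{7}$$

**Lemma A.2.** *On the hypercube, $\mathrm{Gain}\le sW+de^{-s}$ for every $s>0$. Also $\mathrm{Gain}\le2\sqrt{dW}$ and $\mathrm{Gain}\le\frac52W\Lambda$.*

*Proof.* Let $n_y$ count the negatives from $\Gamma_c$ that are mapped to $y$, so that $S\ge n_y$. Given $y$ and $n$, it has law $\mathrm{Bin}(n,\mu(y))$. By (4) and Jensen's inequality,
$$\mathbb E_c\Big[\log\frac{1+n}{1+n_y}\,\Big|\,y\Big]\le\log\frac1{\mu(y)}.$$
Thus Gain is at most the entropy of $\mu$. Comparing $\mu$ with the distribution proportional to $e^{-sw(y)}$ bounds this entropy by $sW+d\log(1+e^{-s})$. This proves the first claim. Using $e^{-s}\le1/s$ and optimizing over $s$ proves the second.

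For the third, let $u=1-\mu(m)\le W$. Anchors with $y\ne m$ contribute at most $u\Lambda$. Anchors with $y=m$ contribute at most $(1-u)\log\frac1{1-u}\le u$, and also at most $\mathbb E_c[n-n_m]=\nu u$. Finally, $\min\{1,\nu\}\le\Lambda/\log2\le\frac32\Lambda$. ∎

**Lemma A.3.** *Put $a=dN_\theta(d)/\nu$. If $\Delta>\zeta(p_c)$, then $\Phi_c\ge\frac\beta8\min\{\Delta,\Delta^2/a\}>0$.*

*Proof.* Join $y$ and $y'$ when $w(y)=w(y')$ and $\rho(y,y')\le\theta w(y)$. With $m$ as the origin, an independent set is a code as in Definition 3.4. Lemma A.1 with $r=\theta w$ therefore gives $\mathrm{Cost}\ge\frac\beta2\min\{\Delta,\Delta^2/a\}$.

If $\Delta\ge a$, take $s=\sigma\beta/4$ in Lemma A.2. We have $sW\le\beta\Delta/4$, and (2) gives $de^{-s}<\beta\Delta/8$. Hence $\Phi_c\ge\beta\Delta/8$.

If $\Delta<a$, use that (2) gives $\Delta>10a\Lambda/(\sigma\beta)$. Then $\mathrm{Gain}\le5\Delta\Lambda/(2\sigma)<\beta\Delta^2/(4a)$, so $\Phi_c\ge\beta\Delta^2/(4a)$. ∎

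By Lemmas 4.1 and A.3, every minimizer has $\Delta\le\zeta(p_c)$. Inequality (7) completes the proof of Theorem 4.2. ∎

**Comparison with the earlier theorem.** The splitting hypothesis in Theorem 5.4 of Parulekar et al., with parameter $\epsilon$, implies $\varepsilon_c\ge\epsilon/(2p_c^2)$ for some cluster. They take $\ell\ge c_0d2^d/\epsilon$ and $\beta\ge c_0\log(c_0/\epsilon)2^d$ for a large constant $c_0$. With $\delta=0.4$, $\theta=0.2$ and $N_\theta\le2^d$, Theorem 4.2 gives $\varepsilon_c=O(\epsilon/(c_0p_c))$ for every minimizer. A representation satisfying their splitting hypothesis is therefore not a minimizer.

### A.3 Proof of Proposition 4.3

Collapsing $\Gamma_c$ sets $t=0$ there and leaves $t$ unchanged elsewhere. By (6), a minimizer of $\mathcal L_\gamma$ satisfies
$$\Phi_c+2(\gamma-1)\beta T\le0.$$

For part 1, the AM–GM inequality gives $\log(1+\sum_{i\le n}e^{z_i})\ge\log(1+n)+\frac1{1+n}\sum_iz_i$. Thus $\Phi_c\ge2\beta\alpha(T-V)$, where $\alpha=\mathbb E_c\frac n{1+n}\in(0,1)$ and $V=\mathbb E_c\,\rho(y,y')$ for an independent copy $y'\sim\mu$. It follows that $\gamma T\le V$.

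Let $a_j$ be the minority fraction of coordinate $j$. Then $V=\sum_j2a_j(1-a_j)$ and $W=\sum_ja_j$. If $W>0$, we get $V<2W\le\gamma T$, a contradiction. Hence $W=V=T=0$.

For part 2, Lemma A.2 gives
$$2(\gamma-1)\beta T\le\mathrm{Gain}\le sW+de^{-s}\le(\gamma-1)\beta T+de^{-s}.$$
So $T\le\delta de^{-s}/s$. The claim follows from $\varepsilon_c\le W+T\le(1+1/\delta)T$. ∎

## Appendix B. Proofs of the Downstream Results

### B.1 Proof of Theorem 5.1

Put $\zeta=\zeta(p)$, so that $\zeta(p_c)\le\zeta$ for all $c$. Let $\Xi$ be the expression in parentheses in the theorem. We may assume $\Xi<\sigma p^2/48$, since otherwise the bound is trivial. Then $\Xi<p^2/24$ and $\zeta\le\Xi$.

Under $g^*$, different clusters are at distance at least one. By (4),
$$\mathcal L(g^*)\le\mathbb E\log(1+n+\ell e^{-2\beta})\le\mathbb E\log(1+n)+Ke^{-2\beta}.$$
Combining this with (5) for $g$ and with $K\le1/p$ gives
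$$\sum_cp_c\Phi_c(g)+J\le\xi+\frac{e^{-2\beta}}p,\qquad J:=\mathbb E\log\Big(1+\frac{S'}{1+n}\Big)\ge0.$$
Every $\Phi_c$ is at least $-2\sqrt{d\zeta/\sigma}$. This follows from Lemma A.3 when $\Delta>\zeta$, and from Lemma A.2 otherwise. Consequently $J\le\Xi$ and $\Phi_c\le\Xi/p$ for all $c$.

**Each cluster is concentrated.** Suppose a cluster has $\Delta>\zeta$. Lemma A.3 gives $\beta\min\{\Delta,\Delta^2/a\}\le8\Xi/p$. By (2) and $\Lambda\ge p/2$,
$$\frac a\beta\le\frac{\sigma\zeta}{10\Lambda}\le\frac\Xi p.$$
Either branch of the minimum therefore yields $\Delta\le8\Xi/p$. The same bound is immediate when $\Delta\le\zeta$. By (7), all but a fraction $24\Xi/(\sigma p)<1/2$ of the positive pairs in $\Gamma_c$ are mapped to its majority vertex $m_c$.

**The majority vertices are distinct.** Suppose $m_c=m_{c'}$ with $c\ne c'$ and $p_c\le p_{c'}$. With probability at least $p/2$, the anchor lies in $\Gamma_c$ and is mapped to $m_c$. Let $k$ count the negatives from $\Gamma_{c'}$ that are mapped to $m_c$. For such an anchor $S'\ge k$.

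Each negative is counted by $k$ with probability at least $p_c/2$, and by $n$ with probability $p_c$. Given $n+k=j\ge1$, the mean of $k$ is therefore at least $j/3$. Since $\log(1+\frac k{1+n})\ge\frac k{1+j}$, the conditional mean of this logarithm is at least $1/6$. Also $\mathbb P[n+k\ge1]\ge p$. Hence $J\ge p^2/12>\Xi$, a contradiction.

Finally, let $h$ be a task with value $h_c$ on $\Gamma_c$. The head
$$\omega(y)=\sum_ch_c\,\mathrm{ReLU}(m_c^\top y-d+1)$$
outputs $h_c$ at $m_c$. Its error is at most $24\Xi/(\sigma p)$. ∎

### B.2 Proof of Theorem 5.2

**Natural images.** Every image carries a word in $\{0,1\}^d$. Reserve $K$ of the given words, $z_1,\dots,z_K$, and call the other $M$ words *ordinary*. The *markers* of cluster $c$ are $z_c$ and its $d$ neighbors in the cube.

Cluster $c$ has $d^2-1$ natural images for each ordinary word and $M$ natural images for each of its markers. Markers thus make up a fraction $1/d$ of each cluster. Each marker has total mass $u=1/(Kd(d+1))$.

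**Augmentations.** Let $a_j$ be the minority fraction of bit $j$ among the ordinary words, so that $\sum_ja_j\le w$. Put $\tau=\lceil\delta w\rceil+4$. For large $d$, we can choose rational numbers $\pi_j$ with
$$\delta\Big(a_j+\frac1{d-1}\Big)\le\pi_j\le1,\qquad\sum_j\pi_j\le\tau.$$
Let $Q$ be a common denominator. Lay half-open intervals $I_j$ of lengths $\pi_j$ end to end, starting at $0$. For $i=0,\dots,Q-1$, let $Z_i$ be the set of $j$ for which $I_j$ meets $i/Q+\mathbb Z$. Then $|Z_i|\le\tau$, and each $j$ lies in a fraction $\pi_j$ of these sets.

Each natural image receives $Q$ new images as its augmentations. For an ordinary word, the $i$-th augmentation has the bits in $Z_i$ flipped. For a marker, the word is unchanged.

**The class.** Let $f_j$ read bit $j$ as a sign. Let $\mathcal F$ consist of all functions obtained from some $f_j$ by replacing it with arbitrary constants on any set of clusters. This class satisfies Assumption 5.1 of Parulekar et al., and hence Assumption 3.2. It contains every cluster-preserving classifier and $K\le2^d$, so it is separable.

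On each cluster, the minority fraction of $f_j$ is at most $(1-\frac1d)(a_j+\frac1{d-1})$. The fraction of positive pairs it splits is $(1-\frac1d)\pi_j$. So the class is $\delta$-regular.

**The loss of $g_0=(f_1,\dots,f_d)$.** For an ordinary anchor, $t\le\tau\le d$. Every negative with a different word is at distance at least $\tau+s$. If $k$ negatives share the anchor's word, its loss is at most
$$\log\big(1+ke^{2\beta\tau}+\ell e^{-2\beta s}\big)\le3\beta dk+\ell e^{-2\beta s},$$
and $\mathbb Ek\le\ell/M$.

Let $\psi(u)=\mathbb E\log(1+\mathrm{Bin}(\ell,u))$. By (4), a marker anchor has expected loss at most $\psi(u)+e^{-2\beta}/u$. Condition (3) now gives
$$\mathcal L(g_0)<\psi(u)/d+u^2.$$

**All other representations.** Under any $g\in\mathcal F^d$, every marker anchor has expected loss at least $\psi(u)$. Suppose $g$ is not a coordinate permutation of $g_0$. Then there are $c$ and $j$ such that no coordinate of $g$ is derived from $f_j$ and left unreplaced on $\Gamma_c$. Otherwise each of the $d$ indices would be used exactly once, with no replacements.

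So $g$ merges $z_c$ with its $j$-th neighbor, and anchors at these two markers have expected loss at least $\psi(2u)$. Let $k,k'$ count the negatives at the two markers. By symmetry,
$$\psi(2u)-\psi(u)\ge\mathbb E\frac{k'}{1+k+k'}\ge\frac14\,\mathbb P[k+k'\ge1]\ge\frac u2.$$
These anchors have mass $2u$, so $\mathcal L(g)\ge\psi(u)/d+u^2>\mathcal L(g_0)$.

The minimizers are therefore the coordinate permutations of $g_0$. Ordinary images and their augmentations form a fraction $1-1/d$ of $D$, and on them $g_0$ is independent of the cluster. On a task that labels half of the clusters $+1$, every head has error at least $\frac12(1-\frac1d)$. ∎

### B.3 Proof of Theorem 5.3

**Lemma B.1 (Shortening).** *Given $B$ words of weight $w$ and an integer $k\le w$, there are at least $B/\binom dk$ words of weight $w-k$ with no smaller minimum distance.*

*Proof.* Assign to each word a $k$-subset of its support. Keep the words with the most common subset, and set those coordinates to zero. ∎

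**Part (a).** Apply the lemma to each weight class of a code counted by $N_\theta$, with $k=\lceil\sigma w/\delta\rceil$. Since $\delta(w-k)\le\theta w$, for small $\sigma$ we get
$$N_\theta(d)\le(d+1)\binom d{\lceil\sigma d/\delta\rceil}N_\delta(d).$$
Fix $\sigma$ so small that the factor on the right is at most $2^{\eta d/2}$ for large $d$. Then $\beta\ell\ge2^{\eta d/2}N_\theta(d)$.

We have $\log(1+\ell p)\le\log(1+\beta\ell)$, and $\log(1+z)/z$ is decreasing. So the second term of $\zeta(p)$ is $O(d^2\,2^{-\eta d/2}/p)$. The first term is at most $(p/d)^{10}$ when $C$ is large. Theorem 5.1 with $\xi=0$ gives the bound $O(d^{-4}+d^{3/2}p^{-5/2}2^{-\eta d/4})$, which is at most $1/d$ for large $d$.

**Part (b).** Some weight $w$ carries at least $N_\delta(d)/(d+1)$ words with distances greater than $\delta w$. Put $s=\lceil d/\log d\rceil$ and $k=\lceil(s+6)/\delta\rceil$, so that $\binom dk=2^{o(d)}$. The hypothesis gives $N_\delta(d)\ge2^{\eta d}$, which forces $w\ge k$.

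Shortening by $k$ produces the code required by Theorem 5.2, with weight $w-k$ and $M\ge2^{\eta d-o(d)}\beta\ell$. Since $K\le2^{\eta d/20}$, $\ell\le2^d$ and $\beta\ge C\log(Kd)$, each term on the left of (3) is less than a third of the right side.

**The polynomial window.** Suppose $\beta\ge d^2$ and $p\ge1/d$. Repeat part (a) with $\sigma=1/d$ and part (b) with $s=1$. Both shortenings then remove $O(1)$ coordinates and lose a factor $d^{O(1)}$. The terms $e^{-\sigma\beta/4}$ and $\ell e^{-2\beta s}$ are exponentially small, and all other factors are polynomial in $d$. ∎

**Proof of (1).** For the lower bound, choose words of weight $w=\lfloor ud\rfloor$ greedily. Each choice excludes at most $\sum_{i\le\delta w/2}\binom wi\binom{d-w}i$ words. For $u<\kappa$ and large $d$ the last term is the largest, and Stirling's formula gives the bound. It equals the mutual information of two Bernoulli($u$) bits that are both $1$ with probability $\kappa u\ne u^2$, so it is positive.

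For the upper bound, two words of weight $w$ share fewer than $\kappa w$ ones. There are thus at most $\binom dk/\binom wk$ of them, where $k=\lceil\kappa w\rceil$. Now use $H_2(v)-cv\le\log_2(1+2^{-c})$ with $v=k/d$ and $c=H_2(\kappa)/\kappa$. ∎

**Example B.2 (Noisy cube).** Take one cluster whose natural images carry uniformly random words. An augmentation flips each bit independently with a rational probability $q<1/2$, so the two words are exchangeable. The noise operator has spectral gap $2q$. Hence the class of *all* functions of the word is $2q$-regular.

Let $t$ and $t'$ be the Hamming distances from the anchor's word to those of the positive and of a negative. For a small constant $\alpha\in(0,1]$,
$$\mathbb Ee^{\alpha(t-t')}=\chi^d,\qquad\chi=(1-q+qe^\alpha)\,\frac{1+e^{-\alpha}}2<1.$$
For $\beta\ge1$, apply $\log(1+z)\le z^v/v$ with $v=\alpha/(2\beta)$ to each negative. The identity representation then has loss at most $2\beta\ell\chi^d/\alpha$.

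Every $g$ has loss at least $(\log2)\,\mathbb P[g(x)=g(x_1^-)]$. So a minimizer maps two random members of the cluster to the same vertex with probability only $O(\beta\ell\chi^d)$.

## Appendix C. Spherical Case

### C.1 An explicit variance bound

Let $0<\theta<\lambda$ and $\sigma=\lambda-\theta$, and keep $\nu=\ell p_c$ and $\Lambda=\log(1+\nu)$. We claim that every minimizer over a $\lambda$-regular, collapsible class satisfies
$$V_c\le\max\Big\{\frac{8\min\{\Lambda,\ 1+d\log(1+\sqrt{8\beta})\}}{\sigma\beta},\ \ \frac9\sigma\Big(\frac{A_\theta(d)\,\Lambda}{\beta\nu}\Big)^{1/3}\Big\}.\tag{8}$$

**The cost.** Assume $V=V_c>0$. Put $m=\mathbb E_cy$, $\ w(y)=\|y-m\|^2\le4$ and $\tau=\sigma V/4$. Divide the support of $\mu$ into at most $5/\tau$ shells of the form $k\tau\le w<(k+1)\tau$.

Join two points of the same shell when their directions from $m$ make an angle $\phi$ with $\cos\phi>1-\theta$. Independent sets have size at most $N=20A_\theta(d)/(\sigma V)$. For adjacent points with $w=w(y)$ and $w'=w(y')$,
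$$\rho(y,y')=\tfrac12(\sqrt w-\sqrt{w'})^2+\sqrt{ww'}\,(1-\cos\phi)\le\theta w+2\tau=:r(y).$$
Regularity gives $\mathbb E_c(t-r(y))_+\ge\sigma V-2\tau=\sigma V/2$. By Lemma A.1,
$$\mathrm{Cost}\ge\min\Big\{\frac{\beta\sigma V}8,\ \ \frac{\beta\nu\sigma^3V^3}{640\,A_\theta(d)}\Big\}.$$

**The gain.** The volumetric covering bound partitions the sphere into at most $(1+\sqrt{8\beta})^d$ cells, within each of which $\rho\le1/\beta$. If $k$ negatives from $\Gamma_c$ share the anchor's cell, then $1+S\ge(1+k)/e$. As in Lemma A.2, Gain is at most one plus the entropy of the anchor's cell. Thus
$$\mathrm{Gain}\le\min\{\Lambda,\ 1+d\log(1+\sqrt{8\beta})\}.$$

Lemma 4.1 gives $\mathrm{Cost}\le\mathrm{Gain}$, which proves (8). ∎

### C.2 Proof of Theorem 6.1

Fix $\theta\in(0,1)$ and $0<\kappa\le\min\{1-\theta,1/4\}$. We first show that, for large $d$,
$$A_\theta(d)\le2^{2\kappa d}A_{\theta(1+\kappa/2)}(d).\tag{9}$$
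For a unit vector $v$, the band $\sqrt\kappa\le y^\top v\le\sqrt{\kappa(1+\theta/2)}$ has normalized measure $(1-\kappa)^{d/2}2^{-o(d)}\ge2^{-2\kappa d}$. Some such band contains at least this fraction of an optimal code. Project those points onto $v^\perp$ and normalize them. Their inner products are at most
$$\frac{1-\theta-\kappa}{1-\kappa(1+\theta/2)}\le1-\theta(1+\kappa/2),$$
which proves (9). Below we take $\kappa=\min\{1-\lambda,\eta/4\}$.

**Part (a).** Take $\theta=\lambda/(1+\kappa/2)$. By (9), $\beta\ell\ge2^{\eta d/2}A_\theta(d)$, and the volumetric bound gives $A_\theta(d)=2^{O(d)}$. As in Appendix B.3,
$$\frac{A_\theta(d)\,\Lambda}{\beta\nu}=O\big(d\,2^{-\eta d/2}/p\big).$$
The second term of (8) is therefore exponentially small. Since $\beta\ge d^2$, the first term is $O((\log d)/d)$.

**Part (b).** By (9), there is a code of size $M\ge2^{\eta d/2}\beta\ell$ with pairwise dissimilarities at least $\lambda(1+\kappa/2)$. Give each cluster one natural image for each codeword, and give each natural image one augmentation. Let $g_0$ send a natural image to its codeword and its augmentation to a point at dissimilarity $\lambda$ from that codeword.

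Let $\mathcal G$ consist of all maps obtained from $g_0$ by replacing it with arbitrary constant unit vectors on any set of clusters. This class is collapsible and separable. It is $\lambda$-regular because $V_c\le1$.

As in Appendix B.2,
$$\mathcal L(g_0)\le\frac{\ell(\beta+1)}M+\ell e^{-\beta\lambda\kappa/2}.$$
Since $\ell\le2^{O(d)}$ and $\beta\ge d^2$, this is less than $(\log2)/K^2$ for large $d$. Every other map in $\mathcal G$ is constant on some cluster, so its loss is at least $(\log2)/K^2$. Thus $g_0$ is the unique minimizer. It has $V_c\ge\lambda(1-1/M)$, and its output is independent of the cluster. ∎

### C.3 Proof of Proposition 6.2

Take two copies of Example B.2 in dimension $d-1$, with rational $q\in[\lambda/2,1/2)$. Let $g_0$ send an image with word $z\in\{-1,1\}^{d-1}$ to
$$\Big(\sqrt{1-r^2},\ \frac{rz}{\sqrt{d-1}}\Big),\qquad r^2=\frac{\alpha(d-1)}{2\beta}\le1.$$
Then $\beta\rho$ is $\alpha$ times Hamming distance, and $\mathbb E_ct=2qV_c\ge\lambda V_c$. Let $g^*$ send the two clusters to antipodal points. The class $\mathcal G=\{g_0,g^*\}$ is $\lambda$-regular and separable.

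By Jensen's inequality, $\mathcal L(g_0)\le\log(1+\ell\chi^{d-1})$. For $n\sim\mathrm{Bin}(\ell,1/2)$, the identity in (4) gives $\mathbb E\frac1{1+n}\le(1+\ell/4)^{-1}$. Hence
$$\mathcal L(g^*)\ge\mathbb E\log(1+n)\ge\log(1+\ell/4).$$
Once $\chi^{d-1}<1/4$, the unique minimizer is $g_0$, whose output is independent of the cluster. ∎
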